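\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb{Z}^D}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Learning an Entire Gapped Phase from One Weakly Disordered Ground State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The standard guarantees for learning ground state properties apply only to parameters that resemble the training data. Here we show that one ground state with arbitrarily weak, known disorder determines every other ground state in its gapped phase. This holds for equivariant finite-range Hamiltonians on $\Z$ that depend analytically on their parameters. If the unknown Hamiltonian lies in a known finite-dimensional space and its gap is stable, then measuring $n$ sites of a single copy predicts local observables throughout any compact part of the phase at the optimal rate $n^{-1/2}$, with a system-dependent constant. This remains true when the Hamiltonian itself cannot be identified. A polynomial-time quantum algorithm attains the rate up to logarithms for any given target.
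\end{abstract}

\maketitle

\section{Introduction}

A phase of matter contains a continuum of ground states, and an experiment or a computation can usually reach only a few of them. The accessible ones tend to lie deep inside the phase, while the interesting ones lie elsewhere, for instance near a transition. It is therefore natural to ask how much one ground state reveals about the rest of its phase when the Hamiltonian is not known.

Machine learning has given rigorous partial answers. Local observables of a gapped family $H(x)$ can be learned from ground states at randomly drawn parameters $x$ \cite{Huang22}, with a number of samples that is logarithmic or constant in the system size \cite{Lewis,Onorati,Wanner,SB1}. \v{S}m\'id and Bondesan \cite{SB2} observed that in an equivariant system the different regions of a single ground state can serve as the samples. For short-range interactions on $n$ sites they obtained an error of the form $\exp(-c\log^{a}n)$ with $a\le1$, and they proposed that a whole phase can be learned in this way.

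All these results bound an average over the distribution that generated the training data. To learn a whole phase, the single sample must therefore be so disordered that it already contains patches from every part of that phase. Extrapolation beyond the training region has been observed in practice \cite{Jaderberg}, bounded for fixed regression models \cite{Wei}, and studied through approximate analyticity of gapped ground states \cite{Harley}. It is a delicate task: even for analytic functions, continuation turns a data error $\epsilon$ into $\epsilon^{\vartheta}$, with $\vartheta$ small far from the data \cite{Trefethen}.

Another route, considered in \cite{SB2} but found to be too sensitive to errors, is to reconstruct the Hamiltonian from linear equations satisfied by its eigenstate \cite{QR,Chertkov,Bairey,Evans}. The guarantees for this method assume that the equations have a unique and well-conditioned solution. They need not, and a wrong solution can fit the data perfectly while having the wrong ground state elsewhere.

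In this Letter we prove that extrapolation across a gapped phase is nevertheless well posed. \textit{One ground state with arbitrarily weak disorder determines the whole phase, and in a stable finite-dimensional family, extrapolating from it costs only a constant factor in the error.} We treat finite-range interactions with analytic parameter dependence, in any dimension, and make no genericity or identifiability assumption. The main point is that the solution space of the linear equations is an invariant of the phase. It can be measured at one point and used at any other, without deciding which solution is the true Hamiltonian.

Analyticity was used in \cite{QR} to study generic finite systems, and its authors anticipated that such arguments would be confined to one phase in infinite volume. Here it is the disorder that makes the continuation possible. Our efficient algorithm is a local variant of eigenpath traversal by phase randomization \cite{Boixo}, and is related to quasi-adiabatic continuation \cite{HW}.

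\section{The algorithm}

We work in the thermodynamic limit, on $\Z$ with a fixed number of qubits per site and the $\ell^\infty$ distance. Each site carries parameters $x_v\in\mathbb R^q$. A \emph{rule} is a Hermitian operator $f(x)$ that acts within distance $r$ of the origin and is a real-analytic function of the parameters within that distance. Its translates $f_v(x)$ define the equivariant Hamiltonian
\begin{equation}
H_f(x)=\sum_{v\in\Z}f_v(x).
\end{equation}
The system is governed by an unknown rule $h$.

Let $Q_1,\dots,Q_m\subset\mathbb R^q$ be bounded open boxes with connected union, and put
\begin{equation}
\X=\bigcup_{j=1}^m Q_j^{\Z}.
\end{equation}
One large box gives the parameter space of \cite{SB2}. Many small boxes cover any compact part of a connected region of the phase diagram, and then a gap is required only at weak disorder. A \emph{phase} of $h$ is a family of states $\omega_x$, $x\in\X$, with the following properties.

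(i) Translating $x$ translates $\omega_x$.

(ii) Each $\omega_x$ is a ground state with gap $\gamma>0$, meaning that for all local $A$
\begin{equation}\label{gap}
\omega_x(A^\dagger[H_h(x),A])\ge\gamma\big(\omega_x(A^\dagger A)-|\omega_x(A)|^2\big).
\end{equation}

(iii) Along straight segments in each $Q_j^{\Z}$, the states are carried into each other by the spectral flow, which is recalled in Appendix~\ref{app:reg}.

This is the usual notion of a gapped phase \cite{BMNS}. It is satisfied by thermodynamic limits of periodic systems with unique, uniformly gapped ground states, but it does not itself require the ground state to be unique.

For the rates we assume that $h$ lies in a known real vector space $\F$ of rules, with orthonormal basis $e_1,\dots,e_d$. An example is the space of all rules of range $r$ that are polynomials of a given degree. We call a compact set $\Cc\subset\F$ \emph{stable} if, for some $\eta,\gamma>0$, every $h'\in\F$ at distance less than $\eta$ from $\Cc$ has a phase $\omega^{h'}$ with gap $\gamma$, and (iii) also holds along segments of such $h'$ at fixed $x$.

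The training parameters are
\begin{equation}
x^*_v=\bar x+\lambda u_v,\qquad 0<\lambda\le\lambda_0,
\end{equation}
where the $u_v$ are independent and uniform on $[-1,1]^q$, $\lambda_0\le1$, and $\bar x+\lambda_0[-1,1]^q\subset Q_1$. The learner knows the boxes and receives a cube of $n$ sites from \emph{one copy} of $\omega_{x^*}$, together with the values of $x^*$ there. A \emph{snapshot} is one measurement of every qubit in a random Pauli basis. It gives unbiased classical shadow estimates of local observables \cite{shadows}. The symbol $\E$ averages over $x^*$, the measurement outcomes and the learner's randomness.

We call a state \emph{stationary} for a Hamiltonian $H$ if $[H,A]$ has zero expectation for every local $A$. A rule $k\in\F$ is a \emph{parent} if $\omega_x$ is stationary for $H_k(x)$ at every $x\in\X$. The parents form a subspace $\K$ containing $h$, and $\Pi$ denotes the orthogonal projector onto it. A parent need not be gapped or have $\omega_x$ as its ground state.

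Given a target $y\in\X$ and an observable $O$, we predict $\omega_y(O)$ in three steps, controlled by an integer $M$.

\emph{Step 1: find the parents.} Define the $d^2\times d$ matrix
\begin{equation}\label{T}
T_{bc,a}=\E\,\omega_{x^*}\big([H_{e_a},[H_{e_b},e_c]]\big),
\end{equation}
with all rules evaluated at $x^*$. Estimate it by a spatial average $\hat T$ over a snapshot of the first half of the cube. Let $\hat\Pi$ project onto the right singular vectors of $\hat T$ with singular value at most $n^{-1/4}$.

\emph{Step 2: move the state.} Let $x,x'$ lie in the same $Q_j^{\Z}$ and let $X$ be a cube. The following channel is designed to make $\omega_x$ look like $\omega_{x'}$ on $X$. Let $Y$ be $X$ enlarged by $M$, and let $x(s)$ equal $(1-s)x+sx'$ on $Y$ and $x$ elsewhere. Let $B$ be $Y$ enlarged by $(v_0+1)M+4r$, where $v_0$ is a Lieb--Robinson velocity for the unit ball of $\F$. For $l=1,\dots,n$, draw fresh $g_1,\dots,g_M$ uniformly from that ball and apply the echo
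\begin{equation}\label{echo}
W\big(\tfrac ln\big)\,W\big(\tfrac{l-1}n\big)^\dagger,\qquad
W(s)=\prod_{j=1}^M e^{iH^B_{\hat\Pi g_j}(x(s))}.
\end{equation}
Here $H^B$ keeps only the terms whose range lies inside $B$.

\emph{Step 3: predict.} Join $x^*$ to $y$ by at most $m$ such moves, passing through uniform configurations in the overlaps of the boxes. For the last move, $X$ is the cube of radius $M$ about the origin. For each earlier move, $X$ is the cube $B$ of the next one. The whole sequence acts on a patch of radius $\mathcal O(M)$. Run it independently on $J=\Theta(n/M^D)$ patches in the second half of the sample, more than $2r$ apart, with $y$ and $O$ translated to each patch. Measure $O$ in each patch and output the mean $\hat o$.

There is also a classical version of Step 3. It takes a snapshot of the second half and applies the same random circuits, by classical simulation, to the shadow of each patch.

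\section{Error bounds and complexity}

Our first result needs neither the space $\F$ nor stability.

\begin{theorem}\label{thm:uc}
For every $\lambda\in(0,\lambda_0]$, almost every $x^*$ has the following two properties.

(a) If $\omega$ and $\omega'$ are phases on $\X$ of any two rules and $\omega_{x^*}=\omega'_{x^*}$, then $\omega_y=\omega'_y$ for all $y\in\X$.

(b) If $\omega$ is a phase and $\omega_{x^*}$ is stationary for $H_k(x^*)$, where $k$ is any rule, then $\omega_y$ is stationary for $H_k(y)$ for all $y\in\X$.
\end{theorem}

The proof, in Appendix~\ref{app:uc}, does not use analyticity in a coupling that is varied on all sites at once. Disorder varies the sites separately, and analyticity in finitely many of them follows directly from the gap.

Continuation alone gives no useful rate. However, stationarity is linear in $k$, and we show that it is detected by the finitely many numbers \eqref{T}. Thus $\ker T=\K$ for every $\lambda$, and a qualitative statement becomes a Lipschitz bound. To state the consequence, define the worst-case distance
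\begin{equation}
\dist(\omega,\omega')=\sup_{y\in\X}\ \sup_{O\ \mathrm{local}}
\frac{|\omega_y(O)-\omega'_y(O)|}{|\operatorname{supp}O|^2\,\|O\|}.
\end{equation}

\begin{theorem}\label{thm:rate}
Fix $\lambda\in(0,\lambda_0]$. Let $\Cc\subset\F$ be a stable set of candidate rules, known to the learner together with their phases. There is an estimator $\hat h\in\Cc$, using only one snapshot of the $n$ sites and their parameters, such that for every true rule $h\in\Cc$
\begin{equation}
\E\dist(\omega^{\hat h},\omega^h)\le C/\sqrt n .
\end{equation}
The constant depends on $h$, $\lambda$ and the family, but not on $n$.
\end{theorem}

This bound covers all targets and all local observables at once, although $\hat h$ need not be close to $h$. The estimator, given in Appendix~\ref{app:rate}, is not computationally efficient. The algorithm of the previous section is efficient, and it needs no knowledge of $\Cc$, $\gamma$ or $\eta$.

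\begin{theorem}\label{thm:alg}
Let $h\in\F$ and suppose that $\{h\}$ is stable. There are constants $C,c>0$ and $p\ge0$, independent of $n,\lambda,y$ and $O$, for which the following holds. Let $n\ge C$ and $y\in\X$, and let $O$ be an observable of norm at most one, supported within distance $M$ of the origin.

(a) With $M=\lceil\log^2n\rceil$, the algorithm runs in quantum time $\operatorname{poly}(n)$ and
\begin{equation}\label{main}
\E\,|\hat o-\omega_y(O)|\le\frac{C\log^Cn}{\lambda^{p}\sqrt n}.
\end{equation}

(b) With $M=\lfloor c_0\log^{1/D}n\rfloor$, where $c_0>0$ depends only on $\F$ and the boxes, the classical version runs in classical time $\operatorname{poly}(n)$. It satisfies \eqref{main} with the additional term $C\exp(-c\log^{1/D}n)$.
\end{theorem}

The proof is in Appendix~\ref{app:alg}. Every parent leaves the state fixed, and a random parent is gapped with constant probability, so random evolutions drag the state along the path. The echo keeps both the light cone and the error in $\hat\Pi$ from accumulating over the $n$ steps.

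By \eqref{main}, the disorder may even vanish as a small power of $n$. Part (b) is polynomial in one dimension. In general it has the same form as the short-range bound of \cite{SB2}, but it holds at every target in the phase. Part (a) consumes the second half of the sample for the chosen target, whereas a snapshot can be reused.

The constants come from a compactness argument, and we do not claim that they are uniform in $h$. The theorems concern a window in the infinite system. To apply them to a ring or torus of $n$ sites one also needs a bound on finite-size effects, which we do not prove.

\section{Examples}

\emph{A family that cannot be identified.} On a chain, let $U=\exp(i\sum_vx_vZ_vZ_{v+1})$ and $S_v=UX_vU^\dagger$, which is a three-site operator. Take $\F=\operatorname{span}\{S_0,\cos(x_0)S_0\}$ and $h=-S_0$. Every rule in $\F$ is a parent. Near $\bar x=0$ the rule $-\cos(x_0)S_0$ is gapped and has exactly the right ground states. At the uniform configuration $y=\pi$, however, it predicts $\langle X_v\rangle=-1$ instead of $+1$. Solving one reconstructed Hamiltonian can therefore fail where Theorem~\ref{thm:alg} succeeds.

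\emph{Reconstruction from a weak random field.} Since $\K$ is the same throughout the phase, it can be computed wherever this is easiest. Take one qubit per site, and let $\F_0$ be spanned by finitely many non-identity Pauli strings, no two of which are translates.

\begin{corollary}
Let $h=h'+x_0\cdot\vec\sigma_0$ with $h'\in\F_0$, and let $\F=\F_0\oplus\mathbb R\,x_0\cdot\vec\sigma_0$. Suppose that $h$ has a phase in which one of the boxes is $(R,2R)^3$, with $R$ sufficiently large in terms of $\F_0$ and $|h'|$. Then $\K=\mathbb Rh$. Hence Step~1 finds the line through $h$ with mean error $\mathcal O(\lambda^{-p}n^{-1/2})$, wherever $\bar x$ lies in the phase.
\end{corollary}

\begin{proof}
It suffices to show that any $k\in\K\cap\F_0$ vanishes. Let $x$ take values in the strong-field box, and let $A$ flip spin $v$ from parallel to antiparallel to $x_v$. Then \eqref{gap} gives $2|x_v|\,\omega_x(A^\dagger A)\le C$. On any fixed region, $\omega_x$ is thus within $\mathcal O(R^{-1/2})$ of the antiparallel product state $\pi_x$. Consequently
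\[
\sup_{x,a}|\pi_x([H_k,\sigma_0^a])|\le C|k|R^{-1/2}.
\]
The set of states $\pi_x$ does not depend on $R$, and it spans all operators on the region. The left side is therefore a fixed norm on $\F_0$, so $k=0$ for large $R$. The rate is \eqref{proj} below.
\end{proof}

\emph{Lower bounds.} Take $h=-Z_0-a\,x_0^{\,j}X_0$ with $a\in[1,2]$, $Q_1=(-2,2)$ and $\bar x=0$. The ground states are product states. Changing $a$ by $\delta$ turns each spin by at most $\delta\lambda^j$, so it changes the sample by at most $\frac12\delta\lambda^j\sqrt n$ in trace distance. At $y=1$ it changes $\langle X_0\rangle=a/\sqrt{1+a^2}$ by at least $5^{-3/2}\delta$. Choosing $\delta=\min\{1,\lambda^{-j}n^{-1/2}\}$, every learner has mean error at least
\begin{equation}
c\min\{1,\lambda^{-j}n^{-1/2}\}
\end{equation}
on one of the two systems. So the power $n^{-1/2}$ is optimal, and $p$ must depend on the family.

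Finite dimension is needed for this rate. Compare $-Z_0$ with $-Z_0-(x_0/2)^jX_0$, where $j$ is the least integer with $(\lambda/2)^j\le n^{-1/2}$. The same argument gives an error of at least $c\,n^{-1/(2\log_2(2/\lambda))}$. Finally, predictions cannot in general cross a phase boundary, since the rules $(x_0-a)Z_0$ with $a\ge1$ all have the same ground state for $x_v<1$.

\section{Conclusion}

For analytic finite-range equivariant Hamiltonians, a gapped phase is determined by one of its ground states as soon as that state carries any amount of continuous disorder. In stable finite-dimensional families the extrapolation achieves the optimal statistical rate, and a quantum computer can carry it out efficiently. The training sample does not have to explore the phase, and the Hamiltonian does not have to be identifiable. It remains open to obtain constants that are uniform in $h$, and to treat power-law interactions and gapless phases.

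\appendix

\section{Regularity of the ground states}\label{app:reg}

Below, $C$ and $c$ denote positive constants that may depend on the system. They do not depend on $n$, $M$ or the configurations, nor on $\lambda$ except in Appendix~\ref{app:rate}. We use three standard facts.

\emph{Lieb--Robinson bounds} \cite{LR,NSY}. Let $\tau_t$ be the dynamics of a bounded finite-range interaction, possibly time dependent, and let $A$ be supported on $X$. Deleting terms at distance at least $\ell$ from $X$ changes $\tau_t(A)$ by at most $C|X|\|A\|e^{v_0|t|-\ell}$. The same bound holds for the commutator of $\tau_t(A)$ with an operator of norm one at distance $\ell$ from $X$.

\emph{The spectral flow} \cite{HW,BMNS,NSY,KS}. Fix a bounded, odd, real function $F$ that decays faster than any power and satisfies $\int F(t)e^{itE}dt=i/E$ for $|E|\ge\gamma$. For a smooth path of Hamiltonians $\sum_vh_v(s)$ with dynamics $\tau^s$, set
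\[
G_v=\int F(t)\,\tau^s_t(\dot h_v)\,dt,\qquad \delta_s(A)=i\sum_v[A,G_v].
\]
An operator is \emph{almost local} if its tails decay faster than any power. The flow consists of automorphisms $\alpha_{u,s}$ with $\alpha_{s,s}=\mathrm{id}$. Like $\tau_t$, they preserve the almost local operators, on which $\partial_s\alpha_{u,s}=\alpha_{u,s}\delta_s$ and $\partial_u\alpha_{u,s}=-\delta_u\alpha_{u,s}$. Property (iii) says that $\omega_s=\omega_0\circ\alpha_{0,s}$, so that $\dot\omega_s=\omega_s\circ\delta_s$.

\emph{The GNS representation} \cite{BR,Tasaki}. A state satisfying \eqref{gap} is stationary, and its GNS representation is irreducible. If $\psi$ is the cyclic vector, the dynamics is generated by a self-adjoint $\hat H$ with $\hat H\psi=0$ and $\hat H\ge\gamma$ on $\psi^\perp$.

Stationarity extends by continuity to almost local $A$, and hence implies invariance under the dynamics. For Hermitian local $A$, \eqref{gap} reads
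\begin{equation}\label{var}
\Var_{\omega_x}(A)\le\frac1{2\gamma}\,\omega_x\big([A,[H_h,A]]\big).
\end{equation}
In particular, a sum of bounded terms of bounded range, one for each of $n$ sites, has variance $\mathcal O(n)$.

The next lemma is a form of the known principle that local perturbations act locally \cite{BMNS,DRS}.

\begin{lemma}\label{lem:reg}
Let $A$ be supported on a finite set $X$ with $\|A\|\le1$, and let $x,x'\in Q_j^{\Z}$.

(a) $|\omega_x(A)-\omega_{x'}(A)|\le C|X|\sum_v|x_v-x'_v|e^{-c\,d(v,X)}$.

(b) If $h',h''$ lie in the open $\eta$-ball about a point of a stable set, then $\dist(\omega^{h'},\omega^{h''})\le C|h'-h''|$.

(c) Suppose that $x'$ differs from $x$ on finitely many sites. In the GNS representation of $\omega_x$, the state $\omega_{x'}$ is given by the lowest eigenvector of $\hat H+V$, where $V=H_h(x')-H_h(x)$. This eigenvalue is simple and has gap at least $\gamma$. Moreover, $\omega_x(A)$ is real analytic in any finite set of parameters, and each partial derivative is bounded uniformly in $x$.
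\end{lemma}

\begin{proof}
Let $\ell=1+d(v,X)$. Define $G_v'$ like $G_v$, with $F(t)$ replaced by $\operatorname{sgn}(t)\Pr(\mathcal N>|t|)$, where $\mathcal N$ is a centered Gaussian of variance $\ell$. This function has Fourier transform $i(1-e^{-\ell E^2/2})/E$. The gap therefore gives
\[
\|(G_v-G_v')\psi\|\le\gamma^{-1}e^{-\ell\gamma^2/2}\|\dot h_v\|.
\]
Splitting the time integral at $|t|=\ell/2v_0$, the Lieb--Robinson bound and the Gaussian tail give $\|[A,G'_v]\|\le C|X|e^{-c\ell}\|\dot h_v\|$. Hence
\[
|\omega_s([A,G_v])|\le C|X|e^{-c\ell}\|\dot h_v\|.
\]
Summing over $v$ and integrating along the segment proves (a) and (b).

In (c) only finitely many $G_v$ are nonzero. The flow is then conjugation by a unitary, so $\omega_{x'}$ is a vector state in the same irreducible representation. Its GNS Hamiltonian and $\hat H+V$ generate the same dynamics, so they differ by a constant. The remaining claims follow from analytic perturbation theory for a simple eigenvalue with a uniform gap \cite{Kato}.
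\end{proof}

\section{Continuation across the phase}\label{app:uc}

Call a function on $\X$ \emph{regular} if, on each $Q_j^{\Z}$, it is continuous in the product topology and real analytic in every finite set of parameters. By Lemma~\ref{lem:reg}, for local $A$ and any rule $k$, both $\omega_x(A)$ and
\begin{equation}
\phi_{k,A}(x)=\omega_x\big(i[H_k(x),A]\big)
\end{equation}
are regular.

\begin{lemma}\label{lem:uc}
A regular function $\phi$ vanishes on $\X$ if it vanishes, together with all its partial derivatives, at one uniform configuration. In particular, it suffices that $\phi=0$ on $U^{\Z}$ for a nonempty open $U\subset Q_1$.
\end{lemma}

\begin{proof}
Let the uniform configuration have value $z\in Q_j$, and take $y\in Q_j^{\Z}$. For finite $\Lambda$, let $y^\Lambda$ equal $y$ on $\Lambda$ and $z$ elsewhere. Analyticity on the connected set $Q_j^\Lambda$ gives $\phi(y^\Lambda)=0$. Letting $\Lambda\uparrow\Z$ gives $\phi(y)=0$ by continuity. If $Q_i$ meets $Q_j$, the hypothesis now holds at any uniform configuration in $Q_i\cap Q_j$. Since the union of the boxes is connected, we reach all of them.
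\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uc}]
Almost surely, the translates of $x^*$ are dense in $(\bar x+\lambda[-1,1]^q)^{\Z}$. Fix such an $x^*$. By equivariance, the functions $\omega_x(A)-\omega'_x(A)$ in case (a), and $\phi_{k,A}(x)$ in case (b), vanish at all these translates for all local $A$. They vanish on the closure by continuity, and on $\X$ by Lemma~\ref{lem:uc}.
\end{proof}

\section{Estimating the parents}\label{app:parents}

\begin{lemma}\label{lem:cond}
We have $T\K=0$. There is an integer $p_0\ge0$ such that $|Tk|\ge c\lambda^{p_0}|k|$ for all $k\perp\K$ and all $0<\lambda\le\lambda_0$.
\end{lemma}

\begin{proof}
The first claim holds because $[H_{e_b},e_c]$ is local. Put
\[
\mathcal Q(k)=\E\,\omega_{x^*}\big([H_k,[H_h,k]]\big)\le|h|\,|k|\,|Tk|.
\]
Let $A$ be local and Hermitian, and let $w$ be a bounded function of finitely many of the variables $u$. For a cube $\Lambda$, set $K_\Lambda=\sum_{v\in\Lambda}k_v(x^*)$ and $A_\Lambda=\sum_{v\in\Lambda}w_vA_v$, where the subscripts denote translates. The uncertainty relation and the Cauchy--Schwarz inequality give
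\[
|\E\,\omega_{x^*}([K_\Lambda,A_\Lambda])|^2\le4\,\E\Var(K_\Lambda)\;\E\Var(A_\Lambda).
\]
Apply \eqref{var} to both variances, divide by $|\Lambda|^2$, and let $\Lambda\uparrow\Z$. The boundary terms disappear, and equivariance yields
\begin{equation}\label{test}
|\E[w\,\phi_{k,A}(x^*)]|^2\le C_{w,A}\,\mathcal Q(k),
\end{equation}
with $C_{w,A}$ independent of $\lambda$.

By Lemma~\ref{lem:uc}, the linear functionals $k\mapsto\partial^\nu\phi_{k,A}(\bar x)$, over all finite multi-indices $\nu$ and all $A$, have common kernel $\K$. As $\F$ has finite dimension, finitely many pairs $(\nu,A)$ already have this kernel. For each of them put $\chi=\prod_i(1-u_i^2)^{\nu_i}$. Integration by parts gives
\[
\E[(\partial^\nu\chi)\,\phi_{k,A}(x^*)]=(-\lambda)^{|\nu|}\,\E[\chi\,\partial^\nu\phi_{k,A}(x^*)].
\]
The function $\partial^\nu\phi_{k,A}$ is continuous at $\bar x$ in the supremum norm. Indeed, the uniform derivative bounds make it a uniform limit of finite differences of $\phi_{k,A}$. As $\lambda\to0$, the last expectation therefore tends to $\E[\chi]\,\partial^\nu\phi_{k,A}(\bar x)$, uniformly over unit $k$.

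Now take $w=\partial^\nu\chi$ in \eqref{test}. For some $\lambda_1>0$ we obtain
\[
\mathcal Q(k)\ge c\lambda^{p_0}|k|^2,\qquad k\perp\K,\quad\lambda\le\lambda_1,
\]
with $p_0=2\max|\nu|$.

For $\lambda\in[\lambda_1,\lambda_0]$, suppose that $\mathcal Q(k)=0$. By \eqref{test}, every $\phi_{k,A}$ vanishes almost surely, so $k\in\K$ by continuity and Lemma~\ref{lem:uc}. Since $\mathcal Q$ is nonnegative and jointly continuous in $\lambda$ and $k$, compactness extends the lower bound to this range.
\end{proof}

\begin{lemma}\label{lem:avg}
Let $a(x)$ be a bounded local observable depending on finitely many parameters. The average of its shadow estimates over $\Theta(n)$ translates estimates $\E\,\omega_{x^*}(a(x^*))$ with mean square error $\mathcal O(1/n)$.
\end{lemma}

\begin{proof}
Fix $x^*$. The estimates $\hat a_v$ are bounded and unbiased, and $\hat a_v\hat a_{v'}$ is unbiased for $a_va_{v'}$ when the supports are disjoint. The variance of $\sum_v\hat a_v$ is thus at most $\Var(\sum_va_v)+Cn$, which is $\mathcal O(n)$ by \eqref{var}.

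By Lemma~\ref{lem:reg}(a), changing $x^*_{v'}$ changes the conditional mean by at most $C\sum_ve^{-c|v-v'|}$. The squares of these bounds sum to $\mathcal O(n)$ over $v'$, and the Efron--Stein inequality finishes the proof.
\end{proof}

Write $\Delta=\|\hat T-T\|$, so that $\E\Delta^2\le C/n$, and let $\sigma=c\lambda^{p_0}\le1$ be the bound of Lemma~\ref{lem:cond}. Suppose that $\Delta\le n^{-1/4}\le\sigma/4$. By Weyl's inequality, exactly $\dim\K$ singular values of $\hat T$ are at most $\Delta$, and the others exceed the threshold. Every unit vector $k$ in the range of $\hat\Pi$ then has $|Tk|\le2\Delta$. Since the two projectors have equal rank,
\[
\|\hat\Pi-\Pi\|=\|(1-\Pi)\hat\Pi\|\le2\Delta/\sigma .
\]
The event $\Delta>n^{-1/4}$ has probability at most $Cn^{-1/2}$. If instead $\sigma<4n^{-1/4}$, then $1\le16\sigma^{-2}n^{-1/2}$. In all cases
\begin{equation}\label{proj}
\E\|\hat\Pi-\Pi\|\le C\lambda^{-p}n^{-1/2},\qquad p=2p_0 .
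\end{equation}

\section{The optimal rate}\label{app:rate}

\begin{lemma}\label{lem:flat}
Let $h$ and $k$ belong to a stable set, with $\omega^k=\omega^h$ on $\X$, and let $\K$ be the parent space of $\omega^h$. If $k'\in\K$ and $|k'-k|<\eta$, then $\omega^{k'}=\omega^h$ on $\X$.
\end{lemma}

\begin{proof}
Ground states are stationary, so $k\in\K$. Thus the segment from $k$ to $k'$ lies in $\K$, as does its velocity $\dot k$. Fix $x$ and write $\omega=\omega^h_x$. This state is invariant under every dynamics $\tau^s$ on the segment. For almost local $A$ it follows that
\[
\omega(\delta_sA)=i\int F(t)\,\omega\big([\tau^s_{-t}(A),H_{\dot k}]\big)\,dt=0,
\]
where the sums and the integral converge absolutely by the Lieb--Robinson bound. Hence $\partial_u\,\omega(\alpha_{u,1}A)=0$, and so $\omega^{k'}_x=\omega\circ\alpha_{0,1}=\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
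List as $a_1,a_2,\dots$ all products of a monomial in $u$ and a Pauli string, and put $\mu_l(h')=\E\,\omega^{h'}_{x^*}(a_l)$. Let $\hat\mu_l$ be the spatial average of the shadow estimates of $a_l$, clipped to $[-1,1]$, or zero if $a_l$ does not fit in the sample. By Lemma~\ref{lem:avg} there are constants $C_l\ge1$, uniform over $\Cc$, with $\E|\hat\mu_l-\mu_l(h)|\le C_l/\sqrt n$. Put $b_l=2^{-l}/C_l$, and let $\hat h$ minimize over $\Cc$ the continuous function
\[
\hat L(h')=|\hat Th'|+\sum_lb_l\,|\mu_l(h')-\hat\mu_l| .
\]
Define $L$ in the same way, with $T$ and $\mu_l(h)$ in place of their estimates. Since $L(h)=0$,
\[
\E L(\hat h)\le2\,\E\sup_{\Cc}|\hat L-L|\le C/\sqrt n .
\]
It remains to prove the deterministic inequality
\begin{equation}\label{lip}
\dist(\omega^{h'},\omega^h)\le C\,L(h'),\qquad h'\in\Cc .
\end{equation}

Let $\Cc_0\subset\Cc$ be the zero set of $L$, and take $k\in\Cc_0$. For every Pauli string $P$, the function $\omega^k_{x^*}(P)-\omega^h_{x^*}(P)$ is orthogonal to all monomials, so it vanishes almost surely. Continuity and Lemma~\ref{lem:uc} give $\omega^k=\omega^h$ on $\X$. In particular $k\in\K$.

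If $|h'-k|<\eta$ for some $k\in\Cc_0$, then also $|\Pi h'-k|<\eta$. Lemma~\ref{lem:flat} gives $\omega^{\Pi h'}=\omega^h$, and Lemmas~\ref{lem:reg}(b) and~\ref{lem:cond} give
\[
\dist(\omega^{h'},\omega^h)\le C|h'-\Pi h'|\le C|Th'|\le C\,L(h').
\]
The remaining $h'$ form a compact set on which $L$ is continuous and positive. There \eqref{lip} follows from $\dist\le2$.
\end{proof}

\section{Analysis of the algorithm}\label{app:alg}

Let $\mathcal E_{\hat\Pi}$ be the channel of Step~2, averaged over the $g_j$, and let $\mathcal E_\Pi$ be the same channel built from the exact projector.

\begin{lemma}\label{lem:move}
Suppose that $\{h\}$ is stable and that $X$ has radius $\mathcal O(M)$. For every $A$ supported on $X$ with $\|A\|\le1$,
\begin{align}
|\omega_x(\mathcal E_\Pi^\dagger A)-\omega_{x'}(A)|&\le CM^C(e^{-cM}+1/n),\label{bias}\\
\|\mathcal E_{\hat\Pi}^\dagger A-\mathcal E_\Pi^\dagger A\|&\le CM^C\|\hat\Pi-\Pi\|.\label{robust}
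\end{align}
\end{lemma}

\begin{proof}
\emph{Comparison of echoes.} Write $W=U_1\cdots U_M$ with $U_j=e^{iK_j(s)}$. Then $\partial_sW=iSW$, where
\[
S=\sum_{j=1}^M\int_0^1\!dt\;U_1\cdots U_{j-1}\,e^{itK_j}\dot K_je^{-itK_j}\,U_{j-1}^\dagger\cdots U_1^\dagger .
\]
Each echo \eqref{echo} is the evolution generated by $S$ over an interval of length $1/n$. A change of size $\epsilon$ in $S$ therefore changes the product of all $n$ echoes by at most $\epsilon$.

Replacing $\hat\Pi$ by $\Pi$ changes each $K_j$ and $\dot K_j$ by at most $CM^D\|\hat\Pi-\Pi\|$, and $\|\dot K_j\|\le CM^D$. This proves \eqref{robust}. Next, $\dot K_j$ is supported within $2r$ of $Y$ and is evolved for a time at most $M$. By the Lieb--Robinson bound, removing the restriction to $B$ changes $S$ by at most $CM^Ce^{-M}$. So it suffices to prove \eqref{bias} for the infinite-volume echoes.

\emph{Parents in the GNS space.} We work in the representation of $\omega_x$. By Lemma~\ref{lem:reg}(c), $\omega_{x(s)}$ is given by a unit vector $\psi_s$. For $k\in\K$, the dynamics of $H_k(x)$ preserves $\omega_x$, so it has a self-adjoint generator. Adding the bounded operator $H_k(x(s))-H_k(x)$ gives a generator for the dynamics of $H_k(x(s))$, and these generators define the infinite-volume $W(s)$.

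That dynamics preserves $\omega_{x(s)}$, so by irreducibility $\psi_s$ is an eigenvector of its generator. Subtract the eigenvalue and call the result $\tilde K_s$. If $|k-h|<\eta$, then Lemma~\ref{lem:flat} and \eqref{gap} give $\tilde K_s\ge\gamma$ on $\psi_s^\perp$.

\emph{Contraction.} Choose $t_0>0$ with $2t_0(|h|+\eta)\le1/2$. Let $t$ be uniform on $[t_0,2t_0]$, and let $k$ be independent and uniform on the $\eta$-ball about $h$ in $\K$. Then $tk$ has a bounded density on $\K$, supported in the ball of radius $1/2$. On that ball the density of $\Pi g$ is bounded below. Hence the law of $\Pi g$ dominates $\beta$ times the law of $tk$, for some $\beta>0$. Also,
\[
\sup_{E\ge\gamma}|\E_t\,e^{itE}|=\sup_{E\ge\gamma}\frac{|\sin(t_0E/2)|}{t_0E/2}=:\theta_0<1 .
\]
Let $\Gamma_s$ be the average of $e^{i\tilde K_s}$ over the random parent $\Pi g$. It preserves $\psi_s^\perp$, and its norm there is at most $\theta=1-\beta(1-\theta_0)<1$.

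\emph{One echo.} Let $s'=s+1/n$, and write $\psi_s=a\psi_{s'}+\xi$ with $\xi\perp\psi_{s'}$. The two Hamiltonians differ by at most $CM^D/n$, so the gap gives $\|\xi\|\le CM^D/n$. The operator $W(s)^\dagger$ multiplies $\psi_s$ by a phase. Up to a phase, the echo therefore sends $\psi_s$ to $a\psi_{s'}+\tilde W\xi$, where $\tilde W$ is a product of $M$ independent factors $e^{i\tilde K_{s'}}$.

Since $\E\tilde W=\Gamma_{s'}^M$, the averaged output differs from $|\psi_{s'}\rangle\langle\psi_{s'}|$ in trace norm by at most
\[
2\|\xi\|^2+2\theta^M\|\xi\| .
\]
Channels contract the trace norm, so after $n$ echoes the total error is at most $C(M^{2D}/n+M^D\theta^M)$. Finally, $x(1)=x'$ on $Y$, and Lemma~\ref{lem:reg}(a) gives $|\omega_{x(1)}(A)-\omega_{x'}(A)|\le CM^Ce^{-cM}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Put $o=\omega_y(O)$. In patch $i$, pull the translate of $O$ back through the at most $m$ channels. Call the result $O_i$ when $\Pi$ is used and $\hat O_i$ when $\hat\Pi$ is used. These are Hermitian operators of norm at most one, supported in the patch. Let $\bar O$ and $\bar O'$ be the averages of the $O_i$ and the $\hat O_i$. Applying Lemma~\ref{lem:move} to each move and using equivariance, we have for every $x^*$
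\begin{align*}
|\omega_{x^*}(\bar O)-o|&\le CM^C(e^{-cM}+1/n),\\
\|\bar O'-\bar O\|&\le CM^C\|\hat\Pi-\Pi\|.
\end{align*}
The patches are more than $2r$ apart, so \eqref{var} gives $\Var(\bar O)\le CM^D/J$.

Now condition on $x^*$ and on the outcomes of Step~1, and let $\rho$ be the resulting state of the second half. The patch outcomes $Z_i$ have means $\rho(\hat O_i)$, and $Z_iZ_j$ has mean $\rho(\hat O_i\hat O_j)$ for $i\ne j$. If $|Z_i|\le b$, the conditional mean of $(\hat o-o)^2$ is thus at most $\rho((\bar O'-o)^2)+b^2/J$. Its square root is at most
\[
\rho\big((\bar O-o)^2\big)^{1/2}+\|\bar O'-\bar O\|+b/\sqrt J .
\]
The operator $\bar O$ does not depend on the outcomes of Step~1, and averaging $\rho$ over them restores $\omega_{x^*}$ on the second half. Jensen's inequality and \eqref{proj} then give
\[
\E|\hat o-o|\le CM^C\Big(e^{-cM}+\frac{b+\lambda^{-p}}{\sqrt n}\Big).
\]

In case (a) we have $b=1$, which proves \eqref{main}. The circuit consists of polynomially many unit-time evolutions under local Hamiltonians. These can be simulated to total error $1/n$ in polynomial time.

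In case (b), the shadow of a patch of $N=\mathcal O(M^D)$ qubits has trace norm $3^N$. Choose $c_0$ so that $b=3^N\le n^{1/4}$. The stated bound follows. All the matrices involved have dimension $2^N\le n^{1/4}$, so the simulation takes polynomial classical time.
\end{proof}

\end{document}
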